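\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\avg}{\frac{1}{2\pi}\int}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title[Unstable orders in operator inference]{A sharp bound on the number of unstable orders in operator inference for discrete-time linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{operator inference, Petrov--Galerkin projection, proper orthogonal decomposition, stability, spectral flatness}

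\begin{document}

\begin{abstract}
Operator inference fits a reduced model by unconstrained least squares, and the result can be unstable even if the projection is structure preserving. We determine how often this can happen. We consider exponentially stable discrete-time linear systems, consecutive snapshots, POD trial bases, and either Galerkin projection or nested Petrov--Galerkin projections of bounded norm. Outside an exceptional set of reduced orders, the inferred models are uniformly exponentially stable and reproduce exact training data up to a constant times the POD truncation error. No Hamiltonian needs to be known. The size of the exceptional set is bounded by a dimension-independent multiple of a computable measure of dependence between the input and the reduced state. For exact infinite-horizon data starting from rest, there are $O(m(1-\rho)^{-3}\F)$ exceptional orders, where $m$ is the number of inputs, $\rho$ is the decay rate, and $\F$ is the logarithmic spectral flatness of the input. The latter is finite for every nonzero square-summable scalar input. Examples show that the bound is sharp in all three parameters. The results extend to continuous-time systems with bounded generator if the regression is shifted by a Cayley transform, and they fail without the shift.
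\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Operator inference (OpInf) builds a reduced-order model (ROM) from snapshots of a full-order model (FOM) in two steps. The snapshots are compressed with a basis from proper orthogonal decomposition (POD), and the reduced operators are fitted by linear least squares \cite{PW16,KPW24}. Neither step asks for stability, and unstable ROMs are a familiar outcome.

Rettberg, Nicodemus, Sharma, Kramer, Fehr, and Unger \cite{RNS26} extended OpInf to Petrov--Galerkin projections. They used the test basis $W=QV$, where $V$ is the POD basis and $Q$ is the Hessian of the Hamiltonian of a port-Hamiltonian (pH) system. In their experiments, stability is lost at some reduced orders and retained at others. The structure-preserving test basis makes failures rarer but does not exclude them, and the choice of $W$ for unknown $Q$ is left as a question. This points to a more basic problem. At how many orders can the unconstrained method fail, what causes the failures, and how accurate is the method at the other orders?

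We solve this problem for discrete-time linear systems. Each failure requires the most recently added POD modes to carry a definite amount of new information about the training input. An input has only so much information to give, and this limits the number of failures. At all other orders the plain method is uniformly stable and quasi-optimal. This includes the choice $W=V$, even when the FOM is not dissipative in the POD inner product.

\subsection{Contributions}
Throughout, the FOM is exponentially stable with rate $\rho$, the snapshots are consecutive, and the test spaces are nested with projectors of bounded norm. The first group of results concerns guarantees.
\begin{enumerate}[label=(\roman*)]
\item \emph{Stability and quasi-optimality.} Theorem~\ref{thm:main} bounds the number of exceptional orders in terms of a quantity computed from the data, provided the regression has full rank. At all other orders, the ROM has a uniformly conditioned Lyapunov function, and its training error is controlled by the POD tail. The theorem allows a defect in the state equation that is small relative to the retained singular values.
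\item \emph{A priori bounds.} For exact infinite-horizon data from rest, there are $O(m(1-\rho)^{-3}\F)$ exceptional orders, where $\F$ depends on the input alone (Corollary~\ref{cor:rest}). In particular, take an infinite-dimensional single-input system and \emph{any} nonzero square-summable input for which the snapshots have infinite rank. Then all but finitely many ROMs are stable, and they converge to the FOM in $\mathcal H_\infty$.
\item \emph{Continuous time.} For bounded generators, these conclusions hold for derivative data if $z+\frac h2\dot z$ is regressed on $z-\frac h2\dot z$ and $u$, for any $h>0$ (Proposition~\ref{prop:ct}).
\end{enumerate}
The second group shows the limits of such guarantees.
\begin{enumerate}[label=(\roman*)]
\item \emph{Sharpness.} The order $m(1-\rho)^{-3}\F$ is attained, both for $W=V$ and for $W=QV$ (Theorem~\ref{thm:sharp}).
\item \emph{Necessity of the shift.} The usual regression of $\dot z$ on $z$ and $u$ can fail to be asymptotically stable at infinitely many orders, for an input with $\F<\infty$ (Proposition~\ref{prop:noshift}).
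\end{enumerate}
The experiments in \cite{RNS26} use the unshifted regression, so our bounds do not apply to them directly. Our constants are worst-case constants and can be large. Their dependence on the conditioning of the FOM and of the projectors is not claimed to be optimal.

\subsection{Literature Review and State of the Art}

\subsubsection{Operator Inference}
The convergence result of \cite{PW16} concerns the limit in which the reduced dimension reaches the full one. Reprojection \cite{Peh20} recovers the intrusive operators exactly by changing how the data are generated, and it supports a posteriori error estimation \cite{UP21}. For ordinary trajectories, \cite{RNS26} gives an exact expression for the difference between inferred and intrusive operators, together with a bound that need not decay. Stability can be imposed through a parametrization of the operators \cite{GPB23,EPB26} or through convex constraints \cite{RNS26}. We leave the regression unconstrained. For $W=V$, it is dynamic mode decomposition with control \cite{PBK16} in POD coordinates.

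\subsubsection{Stability of Projection-based Models}
Embree \cite{Emb19} bounds the number of unstable modes of a Galerkin ROM for arbitrary subspaces and discusses Krylov examples that are unstable at every order. Our Theorem~\ref{thm:main}(iv) uses the same majorization principle in a norm built from the data. Redmann and Pontes Duff \cite{RP21} prove stability, possibly marginal, and error bounds for Galerkin projection onto dominant eigenspaces of the reachability Gramian. This corresponds to a white input. A posteriori stabilization through the test basis is studied in \cite{AF12}.

\subsubsection{Stability of Least-Squares Models}
For input-output difference equations, least-squares models are stable if the input is white \cite{MR76} or autoregressive of sufficiently low order, and they can be unstable otherwise \cite{SS81,LD99}. The shift-invariance argument behind these results is one of our ingredients. The others are the decay of singular values under displacement structure \cite{Pen00,BT17}, Szeg\H{o}'s inequality from prediction theory \cite{HL58}, and a discrete form of the rising sun lemma of F.~Riesz. To our knowledge, the number of unstable orders has not been bounded before, for OpInf or for intrusive POD.

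\subsection{Organization of the Manuscript}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:method} proves the main theorem, derives the a priori bounds, and treats continuous time. Section~\ref{sec:examples} contains the two constructions, and Section~\ref{sec:concl} concludes.

\subsection{Notation}
The Euclidean and spectral norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_\Fr$, and the pseudoinverse $M^\dagger$. For $Q\succ0$, we set $\|x\|_Q^2=x^\top Qx$. Integrals over $\omega$ run from $-\pi$ to $\pi$. The state dimension $n$ may be infinite. In that case $\R^n$ means $\ell^2$, and matrices are bounded operators.

\section{Preliminaries}\label{sec:prelim}

\subsection{Stable Systems and Data}
The FOM is
\begin{equation}\label{eq:fom}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,
\end{equation}
with state in $\R^n$, $m\ge1$ inputs, and finitely many outputs. Its transfer function is $\mathcal G(\zeta)=C(\zeta I-A)^{-1}B+D$.

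\begin{assumption}\label{ass:stab}
There are $\rho\in(0,1)$, $\kappa\ge1$, and $I\preceq Q\preceq\kappa I$ such that $\|Ax\|_Q\le\rho\|x\|_Q$ for all $x$.
\end{assumption}

Every $A$ with spectral radius less than one satisfies this assumption, and it gives $\|A^k\|\le\sqrt\kappa\rho^k$. The method does not need $Q$.

A \emph{record} is a finite family of square-summable trajectories $(x_k,u_k,y_k)_{k\ge0}$. We store it in matrices $X,U,Y$ whose columns are indexed by trajectory and time, and we write $\ell^2$ for the corresponding coefficient space. Let $S$ be the isometry of $\ell^2$ that maps each unit vector to the next one in the same trajectory. Then $XS$ has the columns $x_{k+1}$. We assume
\begin{equation}\label{eq:data}
XS=AX+BU+\Delta,\qquad Y=CX+DU,
\end{equation}
where $\Delta$ is a defect. The record is \emph{exact} if $\Delta=0$. Let $q$ be the dimension of the span of the initial states, and put
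\[
\nu:=m+q.
\]
The record \emph{starts from rest} if $q=0$.

\begin{remark}[Finite trajectories]\label{rem:finite}
A trajectory $x_0,\dots,x_N$ with inputs and outputs up to time $N-1$ is \emph{completed} to a record as follows. Extend all sequences by zeros. Add one input channel that carries a unit impulse at time $N$, and append the columns $-Ax_N$ to $B$ and $-Cx_N$ to $D$. This creates no new defect. In the regression below, the new channel fits column $N$ exactly and affects no other column. The inferred coefficients of the original variables are therefore those of the ordinary finite regression. Thus each finite trajectory is covered at the price of increasing $m$ by one.
\end{remark}

\subsection{Petrov--Galerkin Operator Inference}
Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $X$, and let $V_j$ contain the first $j$ left singular vectors. The POD tail is $t_j:=(\sum_{i>j}\sigma_i^2)^{1/2}$. Fix a finite maximal order $R\le\rank X$.

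\begin{assumption}\label{ass:bases}
For $1\le j\le R$, the test bases $W_j\in\R^{n\times j}$ have nested ranges, $W_j^\top V_j$ is nonsingular, and the projectors $\Pi_j:=V_j(W_j^\top V_j)^{-1}W_j^\top$ satisfy $\|\Pi_j\|\le\Lambda$.
\end{assumption}

This holds with $\Lambda=1$ for $W_j=V_j$ and with $\Lambda=\sqrt\kappa$ for $W_j=QV_j$. We also have $\|I-\Pi_j\|\le\Lambda$, because $\|I-\Pi\|=\|\Pi\|$ for every projector $\Pi\ne0,I$ on a Hilbert space \cite{Szy06}.

The reduced data and the inferred operators are
\begin{equation}\label{eq:opinf}
Z_r:=(W_r^\top V_r)^{-1}W_r^\top X,\qquad T_r:=\begin{bmatrix}Z_r\\U\end{bmatrix},\qquad
\begin{bmatrix}\tilde A_r&\tilde B_r\\\tilde C_r&\tilde D_r\end{bmatrix}:=\begin{bmatrix}Z_rS\\Y\end{bmatrix}T_r^\dagger .
\end{equation}
This is the discrete-time form of the method of \cite{RNS26}, with the state equation multiplied by $(W_r^\top V_r)^{-1}$. We write $\hat Z_r$ and $\hat Y_r$ for the states and outputs obtained by simulating the ROM with the recorded inputs and the projected initial states. The transfer function of the ROM is $\tilde{\mathcal G}_r$.

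\section{Methodology}\label{sec:method}

\subsection{Stability and Error Analysis}
Assume that $T_R$ has full row rank. Let $\cS_j\subset\ell^2$ be the row space of $Z_j$, with orthogonal projector $P_j$, and set $P_j=0$ for $j\le0$. The spaces $\cS_j$ are nested. Define
\begin{equation}\label{eq:info}
\Omega_j:=U(I-P_j)U^\top\succ0,\qquad \I_j:=\log\det(UU^\top)-\log\det\Omega_j .
\end{equation}
The number $\I_j$ measures how well the input can be regressed on the reduced state. It is twice the mutual information of Gaussian vectors with joint covariance $T_jT_j^\top$. It is nondecreasing in $j$ and zero for $j\le0$. Further, let
\begin{equation}\label{eq:gamma}
\gamma_r:=\Lambda\sigma_r\max_{0\ne\xi\in\cS_r}\frac{\|\Omega_r^{-1/2}U\xi\|}{\|X\xi\|},\qquad
\Theta:=\frac{20\kappa\Lambda^4}{(1-\rho)^2}.
\end{equation}
We call the order $r$ \emph{regular} if $\gamma_r^2\le(1-\rho)^2/(32\kappa)$, and \emph{exceptional} otherwise. Both $\I_r$ and $\gamma_r$ can be computed from the data.

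\begin{theorem}[Stability at all but boundedly many orders]\label{thm:main}
Let Assumptions~\ref{ass:stab} and~\ref{ass:bases} hold, let $T_R$ have full row rank, and suppose that
\begin{equation}\label{eq:noise}
\|\Delta\|\le\frac{(1-\rho)\sigma_R}{2\sqrt\kappa\,\Lambda}.
\end{equation}
Then the following statements hold for the orders $1\le r\le R$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The number of exceptional orders is at most
\[
1280\,\kappa^2\Lambda^4\,\frac{\nu\,\I_R}{(1-\rho)^3}.
\]
There are none if $\I_R\le1/(2\Theta)$.
\item If $r$ is regular, there is $H_r\succ0$ with condition number at most $\Theta$ such that
\[
\tilde A_r^\top H_r\tilde A_r\preceq(1-1/\Theta)H_r .
\]
\item If $r$ is regular and $\epsilon_r:=t_r+\|\Delta\|_\Fr$, then
\[
\|X-V_r\hat Z_r\|_\Fr\le\Theta^2\epsilon_r,\qquad \|Y-\hat Y_r\|_\Fr\le2\Lambda\Theta^2\|C\|\epsilon_r .
\]
\item For every $r$, the matrix $\tilde A_r$ has at most $\frac32\Theta\,\I_r$ eigenvalues of modulus at least one, counted with multiplicity.
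\end{enumerate}
\end{theorem}

No approximation of $X$ in an $r$-dimensional subspace has an error below $t_r$. For exact data, the state estimate in (iii) is therefore quasi-optimal. The constants in (ii) and (iii) do not involve $n$, $r$, the length of the record, or the condition number of $T_r$.

The proof uses three lemmas, all under the hypotheses of the theorem.

\begin{lemma}\label{lem:bases}
Let $1\le j\le R$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\|X(I-P_j)\|\le\Lambda\sigma_{j+1}$ and $\|X(I-P_j)\|_\Fr\le\|(I-\Pi_j)X\|_\Fr\le\Lambda t_j$.
\item $\sigma_j\|P_j\xi\|\le\|Z_j\xi\|\le\Lambda\|X\xi\|$ for all $\xi\in\ell^2$.
\item $\|X\xi\|\le2\Lambda\|Z_j\xi\|$ for all $\xi\in\cS_j$.
\item $\sigma_j\le2\sqrt\kappa\,\rho^k\sigma_{j-\nu k}$ whenever $k\ge0$ and $j-\nu k\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\Pi_jX=V_jZ_j$, we have $X(I-P_j)=(I-\Pi_j)X(I-P_j)$. Together with $(I-\Pi_j)X=(I-\Pi_j)(I-V_jV_j^\top)X$, this gives (a).

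If $\Psi_j$ contains the first $j$ right singular vectors of $X$, then $Z_j\Psi_j=\operatorname{diag}(\sigma_1,\dots,\sigma_j)$. Hence $Z_jZ_j^\top\succeq\sigma_j^2I$. With $Z_j\xi=Z_jP_j\xi$ and $\|Z_j\xi\|=\|\Pi_jX\xi\|$, this gives (b). For $\xi\in\cS_j$, it follows that
\[
\|X\xi\|\le\|Z_j\xi\|+\Lambda\sigma_{j+1}\|\xi\|\le(1+\Lambda)\|Z_j\xi\|,
\]
which gives (c).

The matrix $X(I-SS^\top)$ has rank $q$. By \eqref{eq:data}, $X-AXS^\top-\Delta S^\top$ therefore has rank at most $\nu$. Iteration shows that
\[
X-A^kX(S^\top)^k-\sum_{i<k}A^i\Delta(S^\top)^{i+1}
\]
has rank at most $\nu k$. Consequently,
\[
\sigma_j\le\sqrt\kappa\rho^k\sigma_{j-\nu k}+\frac{\sqrt\kappa\|\Delta\|}{1-\rho}.
\]
The last term is at most $\sigma_j/2$ by \eqref{eq:noise}, and (d) follows.
\end{proof}

The next lemma constructs an energy for the ROM from two terms. The first is the energy of the FOM, which truncation may increase. The second is the squared norm of the coefficient sequence, which truncation decreases. With a suitable weight, the decrease pays for the increase. For $z\in\R^r$, let $\xi=Z_r^\dagger z\in\cS_r$ and define $H_r$ by
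\begin{equation}\label{eq:H}
\|z\|_{H_r}^2:=\|X\xi\|_Q^2+\tau^2\|\xi\|^2,\qquad \tau^2:=\frac{4\kappa\Lambda^2\sigma_r^2}{1-\rho}.
\end{equation}

\begin{lemma}[Energy inequality]\label{lem:energy}
For every $r\le R$, the matrix $H_r$ has condition number at most $\Theta$. For all $z\in\R^r$ and $\xi=Z_r^\dagger z$,
\begin{gather}
\|z\|_{H_r}^2\le\tfrac14(1-\rho)\,\Theta\,\|X\xi\|_Q^2,\label{eq:equiv}\\
\|\tilde A_rz\|_{H_r}^2\le\|z\|_{H_r}^2-\tfrac12(1-\rho)\|X\xi\|_Q^2+2\tau^2\|\Omega_r^{-1/2}U\xi\|^2 .\label{eq:energy}
\end{gather}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:bases}(b) gives $\tau^2\|\xi\|^2\le4\kappa\Lambda^4(1-\rho)^{-1}\|X\xi\|^2$, and hence \eqref{eq:equiv}. Parts (b) and (c) give
\[
\Lambda^{-2}I\preceq H_r\preceq8\kappa\Lambda^2(1-\rho)^{-1}I,
\]
which bounds the condition number.

To prove \eqref{eq:energy}, set
\begin{equation}\label{eq:f}
f:=-(I-P_r)U^\top\Omega_r^{-1}U\xi .
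\end{equation}
Then $f\perp\cS_r$ and $\|f\|=\|\Omega_r^{-1/2}U\xi\|$. The vector $\xi+f$ lies in the row space of $T_r$ and satisfies $Z_r(\xi+f)=z$ and $U(\xi+f)=0$. Thus \eqref{eq:opinf} yields
\begin{equation}\label{eq:action}
\tilde A_rz=Z_rS(\xi+f),\qquad \tilde C_rz=CX(\xi+f).
\end{equation}
Write $S(\xi+f)=\xi'+g$ with $\xi'\in\cS_r$ and $g\perp\cS_r$. Then $\xi'=Z_r^\dagger\tilde A_rz$. Since $S$ is an isometry,
\begin{equation}\label{eq:iso}
\|\xi'\|^2=\|\xi\|^2+\|f\|^2-\|g\|^2 .
\end{equation}
Since $U(\xi+f)=0$, equation \eqref{eq:data} gives
\[
X\xi'=(AX+\Delta)\xi+(AX+\Delta)f-Xg .
\]
Let $\rho_1=(1+\rho)/2$. By Lemma~\ref{lem:bases}(b) and \eqref{eq:noise}, the $Q$-norm of the first term is at most $\rho_1\|X\xi\|_Q$. By Lemma~\ref{lem:bases}(a) and \eqref{eq:noise}, the $Q$-norms of the other two terms are at most $\sqrt\kappa\Lambda\sigma_r\|f\|$ and $\sqrt\kappa\Lambda\sigma_r\|g\|$. The convexity inequality $(\rho_1a+b)^2\le\rho_1a^2+b^2/(1-\rho_1)$ now gives
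\[
\|X\xi'\|_Q^2\le\rho_1\|X\xi\|_Q^2+\tau^2\big(\|f\|^2+\|g\|^2\big).
\]
Adding $\tau^2$ times \eqref{eq:iso} cancels the terms in $g$ and proves \eqref{eq:energy}.
\end{proof}

The only term in \eqref{eq:energy} that can increase the energy involves the input. We now count the orders at which it is large.

\begin{lemma}[Counting lemma]\label{lem:count}
We have $\gamma_r^2\le\Lambda^4(e^{\I_r}-1)$ for all $r\le R$. Moreover, for $0<\delta^2\le1/2$,
\[
\#\{r\le R:\gamma_r^2>\delta^2\}\le\frac{40\kappa\Lambda^4\,\nu\,\I_R}{(1-\rho)\,\delta^2}.
\]
\end{lemma}

\begin{proof}
For $j\le r$, we have $\Omega_j-\Omega_r=U(P_r-P_j)U^\top$. The eigenvalues $\mu_i\ge0$ of $\Omega_r^{-1/2}(\Omega_j-\Omega_r)\Omega_r^{-1/2}$ satisfy
\begin{equation}\label{eq:mu}
\prod_i(1+\mu_i)=e^{\I_r-\I_j},\qquad\text{so}\qquad
\|\Omega_r^{-1/2}U(P_r-P_j)\|^2\le e^{\I_r-\I_j}-1 .
\end{equation}
The case $j=0$ and Lemma~\ref{lem:bases}(b) prove the first claim.

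Set $b:=\nu\lceil1/(1-\rho)\rceil\le2\nu/(1-\rho)$ and $\eta:=\delta^2/(20\kappa\Lambda^4)\le1/40$. Suppose that $r$ satisfies
\begin{equation}\label{eq:slow}
\I_r-\I_{r-l}\le\eta l/b\qquad\text{for all }l\ge1 .
\end{equation}
Let $\xi\in\cS_r$ and decompose
\[
\xi=\sum_{k\ge0}(P_r-P_{r-(k+1)b})P_{r-kb}\,\xi .
\]
Since $\rho^{b/\nu}\le e^{-1}$, Lemma~\ref{lem:bases}(b) and (d) give
\[
\sigma_r\|P_{r-kb}\xi\|\le2\sqrt\kappa\,\Lambda e^{-k}\|X\xi\| .
\]
With \eqref{eq:mu} and \eqref{eq:slow}, we obtain
\[
\gamma_r\le2\sqrt\kappa\Lambda^2\sum_{k\ge0}e^{-k}\big(e^{\eta(k+1)}-1\big)^{1/2}.
\]
We use $e^s-1\le se^s$ and the Cauchy--Schwarz bound $\sum_k\sqrt{k+1}\,s^k\le(1-s)^{-3/2}$. They show that the sum is at most
\[
\sqrt\eta\,e^{\eta/2}\big(1-e^{-1+\eta/2}\big)^{-3/2}\le\sqrt{5\eta}.
\]
Hence $\gamma_r^2\le\delta^2$.

It remains to count the orders that violate \eqref{eq:slow}. Take the largest such order $r$ and an interval $(r-l,r]$ that witnesses the violation. Repeat with the largest violating order not exceeding $r-l$, and so on. This covers all violating orders by disjoint intervals. On each interval, $\I$ increases by more than $\eta/b$ times its length. The total length is thus at most $b\I_R/\eta$, which proves the claim.
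\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Apply Lemma~\ref{lem:count} with $\delta^2=(1-\rho)^2/(32\kappa)$. If $\I_R\le1/(2\Theta)\le1/40$, then $\gamma_r^2\le\frac54\Lambda^4\I_R\le\delta^2$ for all $r$.

(ii) At a regular order, the last term of \eqref{eq:energy} is at most
\[
\frac{8\kappa\gamma_r^2}{1-\rho}\|X\xi\|^2\le\frac{1-\rho}{4}\|X\xi\|_Q^2 .
\]
The claim follows from \eqref{eq:equiv}.

(iii) By (ii), we have $\|\tilde A_r^k\|\le\sqrt\Theta\,(1-1/\Theta)^{k/2}$, so $\sum_k\|\tilde A_r^k\|\le2\Theta^{3/2}$. Let $P^\perp:=I-T_r^\dagger T_r$. The residual of the state regression is $\mathcal R=Z_rSP^\perp$, and
\[
V_r\mathcal R=\Pi_r(AX+\Delta)P^\perp .
\]
Lemma~\ref{lem:bases}(a) gives $\|XP^\perp\|_\Fr\le\Lambda t_r$. Therefore
\[
\|\mathcal R\|_\Fr\le\sqrt\kappa\Lambda^2\epsilon_r\le\sqrt{\Theta/20}\,\epsilon_r .
\]
On each trajectory, the error $Z_r-\hat Z_r$ starts at zero and obeys $e_{k+1}=\tilde A_re_k+\mathcal R_k$. Young's inequality gives $\|Z_r-\hat Z_r\|_\Fr\le\frac12\Theta^2\epsilon_r$. Adding $\|X-V_rZ_r\|_\Fr\le\Lambda t_r$ proves the state estimate.

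For $f$ in \eqref{eq:f}, we have $\|Xf\|\le\gamma_r\|X\xi\|$. Thus \eqref{eq:action} and Lemma~\ref{lem:bases}(c) give $\|\tilde C_r\|\le3\Lambda\|C\|$. The output estimate follows from
\[
Y-\hat Y_r=\tilde C_r(Z_r-\hat Z_r)+CXP^\perp .
\]

(iv) Let $\mu_1\ge\mu_2\ge\dots$ be as in \eqref{eq:mu} with $j=0$, padded with zeros. Let $s_i$ be the singular values of $\tilde A_r$ in the $H_r$-norm. Combine \eqref{eq:equiv}, \eqref{eq:energy}, and $\|z\|_{H_r}\ge\tau\|\xi\|$ with the min-max principle. Since $\Theta\ge20$, this gives
\[
s_i^2\le1-2/\Theta+2\mu_i\le(1-2/\Theta)(1+\mu_i)^3 .
\]
If $k$ eigenvalues have modulus at least one, Weyl's product inequality yields
\[
1\le s_1^2\cdots s_k^2\le e^{-2k/\Theta+3\I_r}.\qedhere
\]
\end{proof}

\begin{remark}
For $W_r=V_r$ and $m=1$, the notation of \cite{RNS26} gives $\gamma_r=\sigma_r\|U_1\Sigma_1^{-1}\|/\|U_2\|$. The nondecaying bound obtained there replaces $\|U_1\Sigma_1^{-1}\|$ by $\|U_1\|/\sigma_r$. Lemma~\ref{lem:count} retains the weights. Because they decay geometrically, the last entries of $U_1$ dominate, and these cannot be large at many orders.
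\end{remark}

\begin{remark}[Intrusive POD]
Let $W_r=V_r$ and $\Delta=0$. Then $X\xi=V_rz$, and \eqref{eq:action} gives $\|\tilde A_r-V_r^\top AV_r\|\le\sqrt\kappa\gamma_r$. If $\gamma_r\le\Theta^{-2}$, then $r$ is regular, and the $H_r$-norm of $V_r^\top AV_r$ is at most
\[
1-\frac1{2\Theta}+\sqrt{\kappa\Theta}\,\Theta^{-2}\le1-\frac1{4\Theta}.
\]
So the intrusive Galerkin ROM is also uniformly stable at all but $40\kappa\Theta^4\nu\I_R/(1-\rho)$ orders.
\end{remark}

\subsection{A Priori Bounds in Terms of the Input}
For each trajectory, let $\hat u(\zeta)=\sum_ku_k\zeta^{-k}$. Let $\Phi(\omega)$ be the sum of $\hat u(e^{i\omega})\hat u(e^{i\omega})^*$ over all trajectories, and define
\begin{equation}\label{eq:F}
\F:=\log\det\Big(\avg\Phi\,d\omega\Big)-\avg\log\det\Phi\,d\omega\in[0,\infty].
\end{equation}
For scalar inputs, $e^{-\F}$ is the spectral flatness used in signal processing \cite{GM74}. An impulse has $\F=0$.

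The boundary modulus of a nonzero Hardy space function has an integrable logarithm. Hence $\F<\infty$ for every nonzero scalar input in $\ell^2$. For $m>1$, one experiment per channel with a nonzero input gives $\F<\infty$. A single experiment then has $\F=\infty$, and one has to use $\I_R$ directly.

\begin{proposition}\label{prop:szego}
Consider an exact record from rest of a system satisfying Assumption~\ref{ass:stab}, with $\F<\infty$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For any bases as in Assumption~\ref{ass:bases}, $T_R$ has full row rank and $\I_R\le\F$.
\item Suppose that all inputs vanish for $k\ge N$. Cut the trajectories at time $N$ and complete them as in Remark~\ref{rem:finite}. Let the bases and $\sigma_R$ belong to the cut record and satisfy Assumption~\ref{ass:bases}. If
\[
\vartheta:=e^{\F}\Lambda^2\sigma_R^{-2}\sum_{\mathrm{trajectories}}\ \sum_{k\ge N}\|x_k\|^2<1,
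\]
then, for the cut record, $T_R$ has full row rank and $\I_R\le\F-\log(1-\vartheta)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We follow the classical proof of Szeg\H{o}'s inequality. It applies to any $Z=KX$ with finitely many independent rows. Put
\[
F(\zeta):=I-UZ^\dagger K(\zeta I-A)^{-1}B .
\]
On each trajectory, the residual $U-UZ^\dagger Z$ has the transform $F\hat u$. Its Gram matrix is therefore $\Omega=\avg F\Phi F^*\,d\omega$. Concavity of $\log\det$ gives
\[
\log\det\Omega\ge\avg\log\det\Phi\,d\omega+\frac1\pi\int\log|\det F|\,d\omega .
\]
The function $\det F$ is analytic for $|\zeta|\ge1$ and equals one at infinity. By Jensen's formula, the last integral is nonnegative. Since $UU^\top=\avg\Phi\,d\omega$, this proves (i).

(ii) Taking the Schur complements of $T_RT_R^\top$ in both orders gives
\begin{equation}\label{eq:sym}
e^{\I_R}=\frac{\det(Z_RZ_R^\top)}{\det\big(Z_R(I-U^\dagger U)Z_R^\top\big)} .
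\end{equation}
Project the uncut record with the bases of the cut record. Let $G$ and $G_U$ be the resulting matrices in the numerator and denominator of \eqref{eq:sym}. Then $G\succeq\sigma_R^2I$ and $G_U\preceq G$. The proof of (i) gives $\det G\le e^\F\det G_U$, and hence $G_U\succeq e^{-\F}G$.

For the cut record, the matrix in the numerator is at most $G$. The matrix in the denominator is $G_U-E$, where $E$ is the sum of $z_kz_k^\top$ over all trajectories and all $k\ge N$. Since $\tr(G_U^{-1}E)\le\vartheta<1$, we have $G_U-E\succ0$ and $\det(G_U-E)\ge(1-\vartheta)\det G_U$.
\end{proof}

The sum in (ii) decays geometrically once the input is switched off. A waiting time proportional to $\F+\log(\sigma_1/\sigma_R)$, up to constants depending on $\kappa,\rho,\Lambda$, therefore makes $\vartheta$ small.

\begin{corollary}\label{cor:rest}
Consider an exact record from rest with $\F<\infty$. Let Assumption~\ref{ass:stab} hold, and let Assumption~\ref{ass:bases} hold with the same $\Lambda$ for all finite $R\le\rank X$.
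\begin{enumerate}[label=\textup{(\roman*)}]
\item In total, at most $1280\,\kappa^2\Lambda^4\,m\F/(1-\rho)^3$ orders are exceptional.
\item If $\Phi\succeq\phi I$ almost everywhere with $\phi>0$, then every regular order satisfies
\[
\|\mathcal G-\tilde{\mathcal G}_r\|_{\mathcal H_2}\le2\Lambda\Theta^2\|C\|\,t_r/\sqrt\phi .
\]
\item If $\rank X=\infty$, then all but finitely many ROMs are asymptotically stable, and
\[
\|\mathcal G-\tilde{\mathcal G}_r\|_{\mathcal H_\infty}\to0\qquad\text{as }r\to\infty .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) combines Theorem~\ref{thm:main}(i) and Proposition~\ref{prop:szego}(i). With $E_r=\mathcal G-\tilde{\mathcal G}_r$, Parseval's identity gives
\begin{equation}\label{eq:parseval}
\avg\tr(E_r\Phi E_r^*)\,d\omega=\|Y-\hat Y_r\|_\Fr^2
\end{equation}
at regular orders. Together with Theorem~\ref{thm:main}(iii), this proves (ii).

For (iii), let $v\in\R^m$ and $f=(I-P_r)U^\top\Omega_r^{-1}v$. This is the vector in the row space of $T_r$ with $Z_rf=0$ and $Uf=v$. Hence
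\[
V_r\tilde B_rv=\Pi_r(AXf+Bv),\qquad \tilde D_rv=CXf+Dv .
\]
We have $\|f\|=\|\Omega_r^{-1/2}v\|$ and $\Omega_r\succeq e^{-\F}UU^\top$. Thus $\tilde B_r$ and $\tilde D_r$ are bounded uniformly in $r$. At regular orders, $\tilde C_r$ is uniformly bounded as well, and $\tilde A_r$ is uniformly exponentially stable. The functions $E_r$ are therefore analytic and uniformly bounded on $|\zeta|>\varrho$ for some fixed $\varrho<1$.

By Montel's theorem, every subsequence has a further subsequence that converges uniformly on the unit circle. The right-hand side of \eqref{eq:parseval} tends to zero, and $\Phi\succ0$ almost everywhere. Hence every such limit is zero.
\end{proof}

\subsection{Continuous-Time and Port-Hamiltonian Systems}
Consider
\[
\dot x=A_cx+B_cu,\qquad y=C_cx+D_cu,
\]
with $A_c$ bounded. Assume that $I\preceq Q\preceq\kappa I$ and $QA_c+A_c^\top Q\preceq-2\alpha Q$ with $\alpha>0$. Let $a$ be the $Q$-norm of $A_c$. Take finitely many experiments from rest with inputs in $L^2(0,\infty)$, and fix $h>0$. For a signal $x$, write
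\[
x^\flat:=x-\tfrac h2\dot x,\qquad x^\sharp:=x+\tfrac h2\dot x .
\]
The \emph{shifted regression} computes the POD of $x^\flat$ in $L^2(0,\infty)$ and projects the state to obtain $z$. It then fits
\begin{equation}\label{eq:shifted}
z^\sharp\approx\tilde A_rz^\flat+\tilde B_ru,\qquad y\approx\tilde C_rz^\flat+\tilde D_ru
\end{equation}
by least squares in $L^2(0,\infty)$. It uses the same state and derivative data as standard OpInf. Read as equalities, \eqref{eq:shifted} is a continuous-time ROM with system matrix $\tilde A_{c,r}=\frac2h(I+\tilde A_r)^{-1}(\tilde A_r-I)$.

\begin{proposition}\label{prop:ct}
The shifted regression coincides with \eqref{eq:opinf} for an exact record from rest of a system that satisfies Assumption~\ref{ass:stab} with the same $Q$ and any $\rho\in(0,1)$ such that
\[
\rho^2\ge1-\frac{2h\alpha}{(1+ha/2)^2}.
\]
The transfer functions correspond under $\zeta=(1+hs/2)/(1-hs/2)$, and $L^2$ norms correspond to Frobenius norms. If $m=1$ and some input is nonzero, then $\F<\infty$. Under the hypotheses of Theorem~\ref{thm:main}, every regular order has a dissipative Hamiltonian decomposition
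\[
\tilde A_{c,r}=(J_r-R_r)H_r,\qquad J_r=-J_r^\top,\qquad R_r\succ0 .
\]
\end{proposition}

\begin{proof}
With $M=(I-\frac h2A_c)^{-1}$, we have $x=M(x^\flat+\frac h2B_cu)$. Thus $x^\sharp=Ax^\flat+Bu$ and $y=Cx^\flat+Du$, where
\[
A=2M-I,\qquad B=hMB_c,\qquad C=C_cM,\qquad D=D_c+\tfrac h2C_cMB_c .
\]
For $v=(I-\frac h2A_c)x$, we have $\|v\|_Q^2-\|Av\|_Q^2\ge2h\alpha\|x\|_Q^2$ and $\|v\|_Q\le(1+ha/2)\|x\|_Q$. This gives the rate $\rho$.

The Laguerre functions with Laplace transforms $\sqrt h\,(1+hs/2)^{-1}\zeta^{-k}$, $k\ge0$, form an orthonormal basis of $L^2(0,\infty)$. Let $x_k,u_k,y_k$ be the coefficients of $x^\flat,u,y$ in this basis. Because $x(0)=0$, the transform of $x^\flat$ is $\zeta^{-1}$ times that of $x^\sharp$. Hence $x_0=0$, and the $k$th coefficient of $x^\sharp$ is $x_{k+1}$. The coefficients thus form an exact record from rest. By Parseval's identity, the POD, the regression, and all norms agree. A nonzero input has a nonzero coefficient sequence.

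Finally, along free motions of the ROM,
\[
2h\,z^\top H_r\tilde A_{c,r}z=\|z^\sharp\|_{H_r}^2-\|z^\flat\|_{H_r}^2<0\qquad(z\ne0).
\]
So $\tilde A_{c,r}H_r^{-1}$ has a negative definite symmetric part.
\end{proof}

Suppose, in the setting of Corollary~\ref{cor:rest}(iii), that the Hermitian part of the transfer function of the FOM is uniformly positive definite on the imaginary axis. Then all but finitely many of these ROMs are stable and positive real. Their minimal realizations therefore have a pH form \cite{BMV19}. This holds for $W_r=V_r$, without knowledge or estimation of the Hamiltonian.

\section{Examples}\label{sec:examples}

\subsection{Sharpness of the Bound}

\begin{theorem}\label{thm:sharp}
There are absolute constants $w_0,c_0$ with the following property. For all integers $w\ge w_0$ and $m,L\ge1$, there are
\begin{itemize}
\item a finite-dimensional system with $m$ inputs that satisfies Assumption~\ref{ass:stab} with $\kappa=500$ and $\rho=1-1/(2w)$, and
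\item an exact record from rest with $\F\le c_0L/w^2$,
\end{itemize}
such that $\tilde A_r$ has a real eigenvalue larger than one for at least $mwL$ orders. This holds both for $W_r=V_r$ and for $W_r=QV_r$.
\end{theorem}

Fix $\kappa=500$ and let $\rho=1-1/(2w)$ be close to one. Theorems~\ref{thm:main} and~\ref{thm:sharp} then determine the worst case for exact records from rest with flatness at most $\F$. If $\F$ is below a small multiple of $(1-\rho)^2$, no order is unstable. If $\F$ is above a large multiple of $(1-\rho)^2$, the largest possible number of unstable orders is comparable to $m\F/(1-\rho)^3$.

\begin{proof}
\emph{Step 1: windows.} Let $c\in\R^w$ be the unit vector proportional to $(\sin\frac{\pi i}{w+1})_i$. Let $c'$ be the unit vector proportional to $(e^{-2i/w}c_i)_i$. Both are nonnegative. With zero entries added at $i=0$ and $i=w+1$, each $v\in\{c,c'\}$ satisfies
\begin{equation}\label{eq:window}
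\max_iv_i^2\le\frac{c_1}{w},\qquad\sum_{i=0}^w(v_{i+1}-v_i)^2\le\frac{c_1}{w^2}
\end{equation}
for an absolute constant $c_1$. Put $\alpha:=2c_1w^{-3/2}$ and $\beta:=\sqrt{1-\alpha^2}$, with $w$ large.

\emph{Step 2: signals.} Let $l_b:=1+2w(b-1)$ for $b=1,\dots,L$. Set $\alpha_j=\alpha$ if $l_b<j\le l_b+w$ for some $b$, and $\alpha_j=0$ otherwise. Let $\beta_j=\sqrt{1-\alpha_j^2}$.

We use two classical facts on orthogonal polynomials on the unit circle \cite[Ch.~1]{Sim05}. First, the Bernstein--Szeg\H{o} construction gives a scalar sequence $u\in\ell^2$ of norm one, the impulse response of a stable all-pole filter, with partial autocorrelations $\alpha_j$ and
\[
\avg\log|\hat u|^2\,d\omega=\sum_j\log(1-\alpha_j^2).
\]
Second, let $\psi_1,\psi_2,\dots$ be the Gram--Schmidt orthonormalization of $u$ delayed by $1,2,\dots$ steps. Let $e_j$ be the normalized residual of $u$ with respect to $\psi_1,\dots,\psi_j$, and let $\psi^+$ denote $\psi$ advanced by one step. The Szeg\H{o} recursion states that $\psi_1^+=e_0=u$ and
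\begin{equation}\label{eq:lattice}
e_{j-1}=\alpha_j\psi_j+\beta_je_j,\qquad
\psi_{j+1}^+=\beta_j\psi_j-\alpha_je_j=\frac{\psi_j-\alpha_je_{j-1}}{\beta_j}.
\end{equation}
In particular, $\langle e_j,\psi_i\rangle=\alpha_i\beta_{j+1}\cdots\beta_{i-1}$ for $i>j$.

The first experiment applies $u$ to the first channel. Each other channel receives a unit impulse in an experiment of its own. Then
\[
\F=-wL\log(1-\alpha^2)\le8c_1^2L/w^2 .
\]

Let $\psi$ be the vector signal consisting of $\psi_1,\dots,\psi_{1+2wL}$ and, for every other channel, its input delayed by $1,\dots,2wL$ steps. Its components are orthonormal. The signal $\psi_1$ forms block $0$. For $b\ge1$, block $b$ consists of the next $2w$ signals from every channel, each with a local index $i=1,\dots,2w$. The signals $\psi_{l_b+1},\dots,\psi_{l_b+w}$ form the \emph{window} of the block. We call the other $(2m-1)w$ signals of the block \emph{fillers}.

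\emph{Step 3: the system.} The signal $\psi$ is the state, from rest, of a system with a block lower triangular matrix $\hat A$. Indeed, eliminating $e_{j-1}$ from \eqref{eq:lattice} gives
\[
\psi_{j+1}^+=\frac{\psi_j}{\beta_j}+\sum_{i<j}\frac{\alpha_i\alpha_j}{\beta_i\cdots\beta_j}\psi_i+\text{const}\cdot u,
\]
and the other channels are delay lines. The diagonal block for $b=0$ is zero. The remaining diagonal blocks equal one matrix $\hat A_0$, which is strictly lower triangular in the local index. Its absolute row and column sums are at most $\beta^{-1}+w\alpha^2\beta^{-w}=1+O(w^{-2})$.

Let $E$ be diagonal with entry $e^{-i/w}$ at local index $i$. For large $w$,
\begin{equation}\label{eq:block}
\|E\hat A_0E^{-1}\|\le e^{-1/w}\big(1+O(w^{-2})\big)<1-\frac1{2w}.
\end{equation}
Let $M_0$ act as $I+2cc^\top$ on the window and as $2I$ on the fillers. For $0<\delta<1/3$, define
\begin{gather*}
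M=\operatorname{diag}(1,\delta M_0,\dots,\delta^LM_0),\qquad x=M\psi,\qquad A=M\hat AM^{-1},\\
Q=\operatorname{diag}(1,Q_0,\dots,Q_0),\qquad Q_0=9e^4M_0^{-1}E^2M_0^{-1}.
\end{gather*}
Then $I\preceq Q\preceq500I$. In the $Q$-norm, the diagonal blocks of $A$ are bounded by the left-hand side of \eqref{eq:block}. The off-diagonal blocks tend to zero with $\delta$. So Assumption~\ref{ass:stab} holds for small $\delta$.

Since $XX^\top=M^2$, the POD selects the blocks in order. Within a block, it selects $c$ first, then the filler directions, and then the rest of the window.

\emph{Step 4: the unstable eigenvalue.} Consider an order at which the POD basis contains all blocks before $b$, the vector $c$ of block $b$, and any number of its filler directions. There are at least $mw$ such orders for each $b\ge1$. Write $l=l_b$. The row space of $Z_r$ is spanned by the earlier blocks, some combinations of fillers, and
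\[
\varphi=\sum_{i=1}^wv_i\psi_{l+i}.
\]
Here $v=c$ for $W_r=V_r$. For $W_r=QV_r$, we have $v=c'$, because $Q_0M_0$ is a multiple of $M_0^{-1}E^2$.

A change of basis in this row space transforms $\tilde A_r$ by a similarity. Group the regressors $\psi_1,\dots,\psi_l,u,\varphi$ together. By \eqref{eq:lattice}, all other regressors are orthogonal to this group and to $\varphi^+$. The signals $\psi_1^+,\dots,\psi_l^+$ lie in the span of $\psi_1,\dots,\psi_l,u$. Hence the coefficient $\lambda$ of $\varphi$ in the regression of $\varphi^+$ is an eigenvalue of $\tilde A_r$.

To compute $\lambda$, replace $u$ by $e_l$. Since $\alpha_l=0$, we have $\psi_{l+1}^+=\psi_l\perp e_l$. For $i\ge2$, the signal $\psi_{l+i}^+$ is orthogonal to all delays of $u$ by $0,\dots,l$ steps, and hence to $e_l$. Thus $\varphi^+\perp e_l$, and
\[
\lambda=\frac{\langle\varphi^+,\varphi\rangle}{1-\theta^2},\qquad\theta:=\langle\varphi,e_l\rangle=\alpha\sum_iv_i\beta^{i-1}\in(0,1).
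\]
Let $s=\alpha\sum_iv_i$. By \eqref{eq:window}, we have $(\sum_iv_i)^2\ge w/c_1$, so $s^2\ge4c_1/w^2$. For large $w$,
\[
\theta^2\ge(1-w\alpha^2)s^2\ge\tfrac34s^2 .
\]
Moreover, \eqref{eq:lattice} and \eqref{eq:window} give
\begin{align*}
\langle\varphi^+,\varphi\rangle&=\beta\sum_iv_iv_{i+1}-\alpha^2\sum_{2\le j\le i\le w}\beta^{i-j}v_jv_i\\
&\ge(1-\alpha^2)\Big(1-\frac{c_1}{2w^2}\Big)-\frac{s^2+\alpha^2}{2}.
\end{align*}
Consequently,
\[
\langle\varphi^+,\varphi\rangle-(1-\theta^2)\ge\frac{s^2}4-\frac{c_1}{2w^2}-\frac{3\alpha^2}2\ge\frac{c_1}{2w^2}-\frac{6c_1^2}{w^3}.
\]
This is positive for large $w$, so $\lambda>1$.
\end{proof}

\subsection{Failure of the Unshifted Regression}
The cancellation in Lemma~\ref{lem:energy} uses the loss of norm caused by truncating a shifted sequence. The regression of $\dot z$ on $z$ and $u$ has no such loss. A zero eigenvalue of this kind appears in the two-dimensional intrusive example of \cite[Ex.~4.2]{RP21}. The next result shows that it can recur indefinitely.

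\begin{proposition}\label{prop:noshift}
There is an exponentially stable single-input system on $\ell^2$, with bounded $A_c$, that has the following property. For the input $u(t)=\sqrt2e^{-t}$ applied from rest, Galerkin OpInf with the POD basis of $x$ and the regression of $\dot z$ on $z$ and $u$ in $L^2(0,\infty)$ has the eigenvalue zero at every odd order. For the same data and each $h>0$, the shifted Galerkin regression is asymptotically stable at all but finitely many orders.
\end{proposition}

\begin{proof}
Let $p_j(t)=\sqrt2e^{-t}L_j(2t)$, where $L_j$ is the $j$th Laguerre polynomial. These functions are orthonormal and satisfy
\[
p_0=u,\qquad p_j(0)=\sqrt2,\qquad \dot p_j=-p_j-2\sum_{i<j}p_i .
\]
For $l=0,2,4,\dots$, set
\[
\varphi_l=p_{l+1}-p_{l+2},\qquad \chi_l=\frac{p_{l+1}+p_{l+2}}2-\frac1{l+1}\sum_{i\le l}p_i .
\]
These functions are mutually orthogonal and vanish at $t=0$. They satisfy $1/2\le\|\chi_l\|^2<\|\varphi_l\|^2=2$. Together with $u$, those with index less than $l$ span $\mathcal P_l:=\operatorname{span}(p_0,\dots,p_l)$. We have $\dot\varphi_l=p_{l+1}+p_{l+2}$ and, modulo $\mathcal P_l$,
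\[
\dot\varphi_l\equiv2\chi_l,\qquad\dot\chi_l\equiv-\tfrac12\varphi_l-2\chi_l .
\]
Thus $x=(d_l\varphi_l,d_l\chi_l)_l$ is the state, from rest, of a block lower triangular system. Its diagonal blocks all equal the same Hurwitz matrix, with trace $-2$ and determinant $1$.

Choose the weights $d_l>0$ inductively and decreasing fast enough. Then $B_c\in\ell^2$, the off-diagonal part of $A_c$ has arbitrarily small norm, and the POD selects the components in the listed order. In particular, $A_c$ is bounded and satisfies the hypotheses of Proposition~\ref{prop:ct}.

At order $l+1$, the regressors span $\mathcal P_l+\operatorname{span}(\varphi_l)$, and $\dot\varphi_l$ is orthogonal to this space. The last row of the inferred system matrix is therefore zero. The statement for $h>0$ follows from Proposition~\ref{prop:ct} and Corollary~\ref{cor:rest}.
\end{proof}

\section{Conclusions}\label{sec:concl}
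For exponentially stable discrete-time linear systems, OpInf on a POD basis can become unstable only where the added modes improve the regression of the input on the reduced state. For exact records from rest, the total improvement is bounded by $\F$. This yields at most $O(m(1-\rho)^{-3}\F)$ exceptional orders, and this order is attained. At every other order, the unconstrained ROM is uniformly stable and quasi-optimal on the training data.

In this setting, knowledge of the Hamiltonian is not needed for these guarantees, and the test basis $W=QV$ does not improve the worst-case order. The count can instead be reduced by choosing an input with a flatter spectrum. For derivative data, the guarantees require the shifted regression. The optimal dependence on $\kappa$ and $\Lambda$, snapshots that are not consecutive, and nonlinear models remain open.

\end{document}
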